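\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{assumption}[theo]{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Ne}{N_{\mathrm{eff}}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Minimax rates for the diffusion coefficient from correlated SDE paths: dependence accelerates estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

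\begin{document}
\maketitle

\begin{abstract}
A scalar diffusion is observed along $N$ paths, each at $n$ equidistant times of $[0,1]$. The driving Brownian motions have an unknown, possibly singular, correlation matrix $R$. The drift is unknown, and the diffusion coefficient $\sigma$ is periodic and $\beta$-H\"older. For independent paths the minimax rate is $(Nn)^{-\beta/(2\beta+1)}$. We prove that, for estimating $\sigma$ up to a constant factor, $N$ must be replaced by $\tr(R+n^{-2}I)^{-1}$. This trace is smallest when the paths are independent. The result holds under a nondegeneracy condition on $R$, for sufficiently smooth $\sigma$, and for $N$ up to a power of $n$. The rate is attained by a log-determinant contrast that uses neither $R$ nor the drift. For example, three paths driven by two Brownian motions give the rate $n^{-3\beta/(2\beta+1)}$, and $\sigma^2$ itself is then estimated at the parametric rate. We also determine, for every $N$, the worst-case rate for $\sigma^2$ when the correlations are unknown and bounded away from $\pm1$.
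\end{abstract}

\section{Introduction}

Let $X^1,\dots,X^N$, with $N\ge2$, solve
\begin{equation}\label{eq:model}
dX^j_t=b(X^j_t)\,dt+\sigma(X^j_t)\big(V^j_t\,dt+dW^j_t\big),\qquad t\in[0,1],\quad X^j_0=0,
\end{equation}
where $W=(W^1,\dots,W^N)$ is a Brownian motion whose covariance at time $1$ is a correlation matrix $R$. We observe $X^j_{k\Delta}$ for $1\le j\le N$ and $0\le k\le n$, with $\Delta=1/n\to0$. The target is $\sigma$. The drift $b$, the deterministic trends $V^j$ and the matrix $R$ are unknown. When $V=0$, all paths have the law of one time-homogeneous diffusion. When also $R=I$, we recover the model of independent copies studied by Ella-Mintsa \cite{EM25}.

\subsection{Motivation}

The minimax theory of \cite{EM24,EM25} says that $N$ independent paths with $n$ points each are worth $Nn$ observations. Paths recorded at the same time, such as asset prices or particles in one medium, are rarely independent. How many observations are they worth then?

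One expects fewer than $Nn$, since correlated paths partly repeat each other. The following example shows that the answer can be far larger. Take three paths with $W^1+W^2+W^3=0$, so that all correlations equal $-1/2$. Let $S(x)=\int_0^x du/\sigma(u)$. By It\^o's formula, $S(X^1)+S(X^2)+S(X^3)$ has finite variation. If $S$ is replaced by a wrong candidate, a Brownian component reappears, and it is easy to detect against a smooth background.

A Gaussian computation suggests the general answer. If the standard deviations of an $\mathcal N(0,R)$ vector are multiplied by $1+\varepsilon z_j$, the Fisher information for $\varepsilon$ at $0$ is
\[
|z|^2+z^\top(R\circ R^{-1})z,
\]
where $\circ$ is the entrywise product. Fiedler's inequality $R\circ R^{-1}\succeq I$ \cite{Fi61} shows that this is smallest at $R=I$. In our problem $z_j=f(X^j_t)$ for a rapidly oscillating $f$. The off-diagonal terms should then average out and leave $\tr R^{-1}$. We turn this into a theorem, in which the drift replaces $R$ by $R+\Delta^2I$.

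\subsection{Related works}

For one path, Hoffmann \cite{Ho99} obtained the minimax rate $n^{-\beta/(2\beta+1)}$ on the event that the path visits the estimation interval sufficiently. For independent paths, Ella-Mintsa proved the upper bound $(Nn)^{-\beta/(2\beta+1)}$ for $n\propto N$ \cite{EM24}, and a lower bound of this order for $n\propto N^2$ and $\beta\ge4$ \cite{EM25}. Ribordy \cite{Ri27} recently treated independent multidimensional paths, where the rate is again a function of the total number of observations. Correlated driving noises were considered by Comte and Marie \cite{CM23} for the drift. In their risk bounds correlation inflates the variance term. We know of no minimax result for $\sigma$ with correlated paths, and of no earlier improvement on the order $(Nn)^{-\beta/(2\beta+1)}$ obtained from dependence.

Several ideas used below come from elsewhere. That correlation can lower asymptotic variances is known in regression \cite{Ze62} and in the estimation of integrated volatility under noise \cite{BHMR14}. Accelerated parametric rates in the smooth directions of a degenerate diffusion are studied in \cite{GY21}. Looking for transformations that make variables nearly linearly dependent is the principle of smallest additive principal components \cite{DBS94}. Our contrast is a multivariate Box--Cox profile likelihood \cite{BC64}, computed on second differences and regularized. The entropy identity in the lower bound is the computation behind Talagrand's Gaussian transportation inequality \cite{Ta96}.

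\subsection{Main contributions}

Define the effective number of paths and the associated rate by
\begin{equation}\label{eq:rate}
\Ne=\tr\big(R+\Delta^2I\big)^{-1},\qquad \psi_n=(n\Ne)^{-\beta/(2\beta+1)}.
\end{equation}
Since $\tr R=N$, we have $N/(1+\Delta^2)\le\Ne\le Nn^2$, with equality on the left only for $R=I$. Under the assumptions of Section~\ref{sec:frame}, we prove the following.
\begin{enumerate}
\item The minimax rate for the \emph{shape} of $\sigma$, that is, for $\sigma$ up to a constant factor, is $\psi_n$. The lower bound holds even if $R$ is known, and the estimator does not use $R$. Independent paths are therefore least favourable for the shape.
\item For $\sigma^2$ itself, a parametric term is added. If $\|R\|_F^2=O(N)$, the minimax rate is $\psi_n+(Nn)^{-1/2}$. When $R$ is close enough to singular, a H\"older function is thus estimated as accurately as a constant.
\item For every $N$, the worst-case rate for $\sigma^2$ over unknown correlations bounded away from $\pm1$ is $(Nn)^{-\beta/(2\beta+1)}+n^{-1/2}$.
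\end{enumerate}
The main probabilistic tool is a Poincar\'e inequality for the occupation measure of a single planar Brownian path (Lemma~\ref{lm:poincare}). It replaces the law of large numbers across paths, which is not available here.

\subsection{Outline of the paper}

Section~\ref{sec:frame} contains the assumptions, examples and estimators. The upper bounds are stated in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:conclusion} discusses what remains open. All proofs are in Section~\ref{sec:proofs}.

\section{Framework and assumptions}\label{sec:frame}

Fix $\beta\ge4$, $L\ge3$ and $K\ge4$. Limits are taken as $n\to\infty$, and $N$ and $R$ may depend on $n$. For convenience $n$ is even. The norm $\|\cdot\|_{C^\beta}$ is the sum of the supremum norms of the derivatives of order less than $\beta$ and of the H\"older constant of the last one. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

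\begin{assumption}\label{ass:coef}
The function $\sigma$ belongs to the set $\Sigma$ of positive $1$-periodic functions with $\|\log\sigma\|_{C^\beta}\le L$, and $\|b\|_{C^3}\le L$. The function $V$ is measurable, $|V^j_t|\le L$, and
\[
\int_0^{1-s}\big(u^\top(V_{t+s}-V_t)\big)^2dt\le L^2s\qquad\text{for all }|u|=1,\ 0<s\le1/N.
\]
\end{assumption}

We write $\Theta$ for the set of such triples $(\sigma,b,V)$, and $\Theta_0$ for the subset where $V=0$. The integral condition holds if each $V^j$ is $L$-Lipschitz. Periodicity is a common way to obtain a compact state space (see, e.g., \cite{Ab19}). It matters here because a comparison between paths involves $\sigma$ at all their positions at once.

For $\lambda>0$, set
\[
\Omega_\lambda=(R+\lambda I)^{-1},\qquad T_\lambda=\tr\Omega_\lambda,\qquad M_\lambda=R\circ\Omega_\lambda .
\]
For $\lambda\le1$, the diagonal entries of $\Omega_\lambda$ are at least $1/2$, so that $T_\lambda\ge N/2$.

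\begin{assumption}\label{ass:R}
There are weights $w_{ij}\ge0$ with sum one, vanishing unless $|R_{ij}|\le1-1/K$, such that for all $\lambda\in[\Delta^2,1]$ and $z\in\R^N$,
\begin{equation}\label{eq:H}
\frac{T_\lambda}{K}\sum_{i,j}w_{ij}(z_i-z_j)^2\ \le\ z^\top M_\lambda z\ \le\ KT_\lambda\max_jz_j^2 .
\end{equation}
Moreover, $\|R\|^2\le K(1+n^2\lambda_{\min}(R))$.
\end{assumption}

The left inequality says that a fixed share of the information comes from comparing paths that are not almost copies of each other. Some such condition is needed. If $R=\one\one^\top$ and $V=0$, then $\Ne\ge n^2$, although the data consist of one path.

\begin{prop}\label{prop:examples}
Let $N\le n$. In each of the following cases, Assumption~\ref{ass:R} holds for large $n$ with a fixed $K$.
\begin{enumerate}
\item[(a)] \emph{Nondegenerate noise.} $R\succeq c_0I$ for a fixed $c_0>0$. Then $\Ne\asymp N$.
\item[(b)] \emph{Fewer sources than paths.} $N$ is fixed and $R=(1-\delta)R_0+\delta I$ with $\delta=\delta_n\in[0,1/2]$. Here $R_0$ is any fixed singular correlation matrix with off-diagonal entries in $(-1,1)$. Then $\Ne\asymp1/(\delta+\Delta^2)$.
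\item[(c)] \emph{Conserved noise.} $N\ge3$ and $R_{ij}=-1/(N-1)$ for $i\ne j$, so that $\sum_jW^j=0$. Then $\Ne\asymp n^2$.
\item[(d)] \emph{Factor models.} $N\to\infty$ and $R=(1-\delta)R_0+\delta I$ with $N^2\Delta^2\le\delta\le1/2$. Here $(R_0)_{ij}=u_i^\top u_j$ for unit vectors $u_j\in\R^r$, with $r\ge2$ fixed, whose empirical law converges to a non-atomic law not carried by a hyperplane. Then $\Ne\asymp N/\delta$.
\end{enumerate}
\end{prop}

\begin{assumption}\label{ass:growth}
$N\,(n\Ne)^{1/(2\beta+1)}=o(n^{1/4})$.
\end{assumption}

If $\beta\ge6$ and $N=o(n^{(2\beta-11)/(8\beta+8)})$, this holds whatever $R$ is.

\subsection{Definitions and notations}

For functions, $\|\cdot\|$ is the norm of $L^2([0,1])$. The loss for the shape is the pseudo-metric
\[
d(\sigma_1,\sigma_2)=\min_{c\in\R}\|\log\sigma_1-\log\sigma_2-c\| .
\]

On a fixed horizon, correlated paths may all miss a region. As in \cite{Ho99}, we work on an event that excludes this. Say that path $j$ \emph{explores} if the oscillation of $X^j$ is at least $2$ on each of $[0,1/3]$ and $[1/3,2/3]$. For a fixed $\alpha>0$, let
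\[
\cE_0=\Big\{\frac1N\sum_i\one_{\{i\text{ explores}\}}\ge\alpha\Big\},\qquad
\cE=\Big\{\sum_{i,j}w_{ij}\one_{\{i\text{ explores}\}}\ge\alpha\Big\}.
\]
By Girsanov's theorem, each path explores with probability at least some $p_0(L)>0$. If $\alpha\le p_0/2$, both events therefore have probability at least $p_0/2$.

An estimator \emph{attains the rate $\psi$ on an event $\mathcal A$} if
\[
\lim_{C\to\infty}\limsup_{n}\ \sup_\Theta\P\big(\{\text{loss}>C\psi\}\cap\mathcal A\big)=0.
\]
We call $\psi$ a \emph{lower bound} over a parameter set if
\[
\lim_{c\to0}\liminf_n\ \inf_{\text{estimators}}\ \sup\P\big(\text{loss}\ge c\psi\big)=1.
\]
Because this limit equals one, a lower bound remains valid on $\cE$ and on $\cE_0$ when $\alpha\le p_0/2$.

We group the observations into blocks starting at $t_k=2k\Delta$, $0\le k<n/2$. For a sequence $(a_k)$ indexed by the blocks, put
\[
\av{a}=\frac2n\sum_ka_k,\qquad |a|_n=\av{|a|^2}^{1/2}.
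\]
Inside such averages, $X^j$ stands for $X^j_{t_k}$. Scalar functions act on vectors coordinate by coordinate.

\subsection{Nonparametric estimation of the diffusion coefficient}

We start from the pooled least squares contrast used in \cite{EM24,EM25}:
\[
\widehat\sigma_0\in\arg\min_{\varsigma\in\Sigma}\sum_j\big\langle(U^j-\varsigma^2(X^j))^2\big\rangle,\qquad U^j_k=\frac{(X^j_{t_k+\Delta}-X^j_{t_k})^2}{\Delta}.
\]
It ignores the cross-products between paths. To use them, associate with a candidate $\varsigma$ the function $S_\varsigma(x)=\int_0^xdu/\varsigma(u)$ and the second differences
\[
\eta_k(\varsigma)=\frac{S_\varsigma(X_{t_k+2\Delta})-2S_\varsigma(X_{t_k+\Delta})+S_\varsigma(X_{t_k})}{\sqrt{2\Delta}}\in\R^N .
\]
With $G_\varsigma=\diag\big(\exp\av{\log\varsigma(X^j)}\big)_{j\le N}$, define
\[
\Gamma(\varsigma)=G_\varsigma\av{\eta(\varsigma)\eta(\varsigma)^\top}G_\varsigma,\qquad
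\gamma_\lambda(\varsigma)=\log\det\big(\Gamma(\varsigma)+\lambda I\big).
\]
Both are unchanged when $\varsigma$ is multiplied by a constant.

We minimize $\gamma_\lambda$ locally while lowering $\lambda$ to $\Delta^2$. For $l=1,\dots,8$, set $\lambda_l=n^{-l/4}$ and
\begin{equation}\label{eq:est}
\widehat T_l=\tr\big(\Gamma(\widehat\sigma_{l-1})+\lambda_lI\big)^{-1},\quad
\widehat\sigma_l\in\arg\min\Big\{\gamma_{\lambda_l}(\varsigma):\ \varsigma\in\Sigma,\ \widehat T_l\,d(\varsigma,\widehat\sigma_{l-1})^2\le n^{-1/2}\Big\}.
\end{equation}
Measurable minimizers exist, since $\Sigma$ is compact for the uniform norm and the contrasts are continuous. The estimators of the shape and of $\sigma^2$ are
\[
\widehat\sigma=\widehat\sigma_8,\qquad \widehat a=N^{-1}|\eta(\widehat\sigma)|_n^2\ \widehat\sigma^2 .
\]
They depend only on the data, $\beta$ and $L$.

\section{Upper bounds of the risk of estimation}\label{sec:upper}

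We first describe the pooled estimator under dependence.

\begin{prop}\label{prop:pooled}
For all $N$ and $R$, the estimator $\widehat\sigma_0^2$ attains the rate $n^{-\beta/(2\beta+1)}$ on $\cE_0$ for the loss $\|\widehat\sigma_0^2-\sigma^2\|$. If $|R_{ij}|\le1-1/K$ for all $i\ne j$, it attains the rate
\[
(Nn)^{-\beta/(2\beta+1)}+n^{-1/2}.
\]
\end{prop}

The next theorem is the main result.

\begin{theo}\label{thm:upper}
Grant Assumptions~\ref{ass:coef}, \ref{ass:R} and \ref{ass:growth}. On the event $\cE$:
\begin{enumerate}
\item[(i)] $\widehat\sigma$ attains the rate $\psi_n=\big(n\tr(R+\Delta^2I)^{-1}\big)^{-\beta/(2\beta+1)}$ for the loss $d(\widehat\sigma,\sigma)$;
\item[(ii)] $\widehat a$ attains the rate $\psi_n+\|R\|_F/(N\sqrt n)$ for the loss $\|\widehat a-\sigma^2\|$.
\end{enumerate}
\end{theo}

For singular $R$, the error in (i) is $o(\Delta)$. It is smaller than the discretization bias of squared increments, and it is reached without estimating the drift. The reason is a symmetry. In a second difference, the noise is the integral against $dW$ of a function that is antisymmetric about the midpoint of the block. The leading random contribution of the drift is the integral of a symmetric function, and the two integrals are independent.

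Assumption~\ref{ass:growth} can be dropped at the price of a term $n^{-1/2}$. Suppose that $\beta\ge8$ and that all off-diagonal entries of $R$ are at most $1-1/K$ in absolute value. Use $\widehat a$ when $N\le n^{1/(2\beta)}$, where Assumption~\ref{ass:growth} is automatic, and $\widehat\sigma_0^2$ otherwise. Under Assumption~\ref{ass:R}, this attains $\psi_n+n^{-1/2}$ for every $N$.

\section{Lower bounds of the risk of estimation}\label{sec:lower}

\subsection{Lower bound for the shape}

\begin{theo}\label{thm:lower}
Suppose that $R$ is known, that the right inequality in \eqref{eq:H} holds for $\lambda=\Delta^2$, and that $N(n\Ne)^{2/(2\beta+1)}\le n$. Then $\psi_n$ is a lower bound over $\Theta$, both for the loss $d$ and for the $L^2$ loss on $\sigma^2$. If $\lambda_{\min}(R)\ge\Delta^2$, it is also a lower bound over $\Theta_0$.
\end{theo}

Under the assumptions of Theorem~\ref{thm:upper}, $\psi_n$ is thus the minimax rate for the shape, with no logarithmic gap. The examples of Proposition~\ref{prop:examples} give the following rates.
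\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l}
Correlation structure & Minimax rate for the shape\\ \hline
(a) nondegenerate, in particular independent & $(Nn)^{-\beta/(2\beta+1)}$\\
(b) fewer sources than paths & $\big((\delta+n^{-2})/n\big)^{\beta/(2\beta+1)}$\\
(c) conserved noise & $n^{-3\beta/(2\beta+1)}$\\
(d) factor model & $(Nn/\delta)^{-\beta/(2\beta+1)}$
\end{tabular}
\end{center}
In (c) with $N\to\infty$, all correlations tend to zero, and yet the rate is not the one for independent paths.

\subsection{Lower bounds for the constant factor}

\begin{prop}\label{prop:level}
Consider the $L^2$ loss on $\sigma^2$ over $\Theta_0$.
\begin{enumerate}
\item[(i)] For every known $R$, $(Nn)^{-1/2}$ is a lower bound.
\item[(ii)] If $R$ is unknown and ranges over the matrices with constant correlation in $[1/2,3/4]$, then $n^{-1/2}$ is a lower bound, for every $N$.
\end{enumerate}
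\end{prop}

By (i), the rate in Theorem~\ref{thm:upper}(ii) is minimax whenever $\|R\|_F^2=O(N)$. It equals $(Nn)^{-1/2}$ in example (c), and in example (b) as soon as $\delta\le n^{-1/(2\beta)}$.

The second rate of Proposition~\ref{prop:pooled} is minimax over the class of unknown matrices with $|R_{ij}|\le1-1/K$ for $i\neq j$. This follows from (ii) when $N>n^{1/(2\beta)}$, and from Theorem~\ref{thm:lower} with $R=I$ otherwise.

\section{Conclusion}\label{sec:conclusion}

For the shape of the diffusion coefficient, the sample size $Nn$ is the smallest value of a more general quantity, $n\tr(R+\Delta^2I)^{-1}$. Dependence can change the exponent of the rate, and the whole gain is available without knowing $R$.

Three questions are left open. We have not treated non-periodic coefficients. The restriction on $N$ in Assumption~\ref{ass:growth} comes from simple bounds on remainders, and we do not claim that it is sharp. Finally, when $\lambda_{\min}(R)<\Delta^2$, our lower bound uses nonzero trends $V$. Over $\Theta_0$ the upper bound still holds in that range, but a faster rate may be possible.

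\section{Proofs}\label{sec:proofs}

The constants $c,C>0$ depend only on fixed parameters such as $\beta,L,K,\alpha$. The symbols $O_P$ and $o_P$ are uniform over $\Theta$. In a bound that involves a function $f$, the $O_P$ or $o_P$ factor does not depend on $f$. We write $A=\cO(a)$ if $(\E|A|^q)^{1/q}\le C_qa$ for every $q\ge1$. The filtration of $W$ is $(\cF_t)$.

With $S=S_\sigma$, the processes $Y^j=S(X^j)$ satisfy
\begin{equation}\label{eq:lamperti}
dY^j_t=\big(\mu(Y^j_t)+V^j_t\big)dt+dW^j_t,\qquad \mu(S(x))=\frac{b(x)}{\sigma(x)}-\frac{\sigma'(x)}2,\qquad \|\mu\|_{C^3}\le C .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:examples}}

\begin{proof}
The orders of $\Ne$ and the condition on $\|R\|$ are read from the eigenvalues. For $\lambda\le1$, Schur's product theorem gives
\begin{equation}\label{eq:schur}
\max\Big(\frac{\lambda_{\min}(R)}2,\frac1{1+\|R\|}\Big)I\preceq M_\lambda\preceq\|\Omega_\lambda\|I,\qquad M_\lambda\preceq\|R\|\,(I\circ\Omega_\lambda).
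\end{equation}
The right inequality in \eqref{eq:H} follows, because $N\|\Omega_\lambda\|\le CT_\lambda$ in (a), (b), (d), and $\|R\|\le3/2$ in (c).

For uniform weights on $\{i\ne j\}$, we have $\sum w_{ij}(z_i-z_j)^2\le4|z|^2/N$. With \eqref{eq:schur}, this gives the left inequality in (a).

In the other cases, let $P$ be the projector on the range of $R_0$ and $\lambda_+$ the smallest nonzero eigenvalue of $R_0$. In (c), take $R_0=R$ and $\delta=0$. Then $R\succeq\lambda_+P/2$ and $\Omega_\lambda\succeq(I-P)/(\delta+\lambda)$. For $Z=\diag(z)$,
\begin{equation}\label{eq:comm}
z^\top M_\lambda z=\tr(\Omega_\lambda ZRZ)\ge\frac{\lambda_+\|(I-P)ZP\|_F^2}{2(\delta+\lambda)}=\frac{\lambda_+}{4(\delta+\lambda)}\sum_{i,j}P_{ij}^2(z_i-z_j)^2 .
\end{equation}
The last equality comes from computing $\|ZP-PZ\|_F^2$ in two ways. Note also that $T_\lambda\le N/(\delta+\lambda)$.

In (b), $P$ is not diagonal, since $R_0$ is singular with unit diagonal. Put all the weight on one pair $i\ne j$ with $P_{ij}\ne0$.

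In (c), $P_{ij}^2=N^{-2}$ for $i\neq j$ and $T_\lambda\le N+1/\lambda$. Take uniform weights and add the lower bounds in \eqref{eq:schur} and \eqref{eq:comm}.

In (d), $\lambda_+\ge cN$, $|P_{ij}|\le C/N$ and $\sum P_{ij}^2=r$. Since the limit law has no atom, the pairs with $|u_i^\top u_j|>1-1/K$ contribute at most $r/2$ to this sum when $K$ and $n$ are large. Take $w_{ij}$ proportional to $P_{ij}^2$ on the remaining pairs.
\end{proof}

\subsection{Two tools}

Let $\phi_\ell(x)=e^{2\pi\mathrm i\ell x}$. For $m\ge1$ and a $1$-periodic $f=\sum_\ell f_\ell\phi_\ell$ of class $C^\beta$, set
\[
\|f\|_m^2=\sum_{\ell\in\Z}(1+|\ell|/m)^6|f_\ell|^2,\qquad [f]=\sum_{q=0}^2m^{-q}\|f^{(q)}\|_\infty .
\]
The Cauchy--Schwarz inequality and Jackson's bound $\sum_{|\ell|>x}|f_\ell|^2\le Cx^{-2\beta}\|f\|_{C^\beta}^2$ give
\begin{equation}\label{eq:norms}
\|f\|_\infty\le Cm^{1/2}\|f\|_m,\quad\|f'\|_\infty\le Cm^{3/2}\|f\|_m,\quad \|f\|_m\le C\big(\|f\|+m^{-\beta}\|f\|_{C^\beta}\big).
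\end{equation}
In particular, if $m^3=o(n)$ and $(p_j)$ is a probability vector, then
\begin{equation}\label{eq:disc}
\sum_jp_j\sum_k\int_{t_k}^{t_{k+1}}\big(f(X^j_t)-f(X^j_{t_k})\big)^2dt\le O_P(\Delta)\|f'\|_\infty^2=o_P(1)\|f\|_m^2 .
\end{equation}

\begin{lemma}\label{lm:unif}
Let $\cL$ be a random linear map into a Euclidean space and $\mathcal Q$ a random quadratic form, both continuous on $C^2$.
\begin{enumerate}
\item[(i)] If $\E|\cL f|^2\le a^2[f]^2$ for each deterministic $f$, then $|\cL f|=O_P(a\sqrt m)\|f\|_m$.
\item[(ii)] If $\E\,\mathcal Q(f)^2\le a^2\|f\|_\infty^4$ for each deterministic $f$, then $|\mathcal Q(f)|=O_P(am)\|f\|_m^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Extend $\cL$ to complex functions. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:HS}
|\cL f|^2\le\|f\|_m^2\sum_\ell(1+|\ell|/m)^{-6}|\cL\phi_\ell|^2 .
\end{equation}
Since $[\phi_\ell]\le C(1+|\ell|/m)^2$, the sum has expectation at most $Ca^2m$. For (ii), polarize and use the same argument in both variables.
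\end{proof}

Let $\ell_j$ be the occupation density of $X^j$ modulo $1$ over $[0,1]$, and put
\[
Q_{ij}(f)=\min_{c\in\R}\int_0^1\big(f(X^i_t)-f(X^j_t)-c\big)^2dt .
\]

\begin{lemma}\label{lm:poincare}
We have $\E\sup\ell_j\le C$. For every $\varepsilon>0$ there is $\kappa=\kappa(\varepsilon,L,K)>0$ with the following properties.
\begin{enumerate}
\item[(i)] $\P(j\text{ explores and }\inf\ell_j<\kappa)\le\varepsilon$.
\item[(ii)] Let $|R_{ij}|\le1-1/K$. Outside an event of probability $\varepsilon$, if $i$ explores, then $Q_{ij}(f)\ge\kappa\|f\|^2$ for all continuous $1$-periodic $f$ with $\int_0^1f=0$.
\end{enumerate}
\end{lemma}

The proof is in Section~\ref{sec:poincare}. Apply the lemma with $\varepsilon\alpha/2$ in place of $\varepsilon$. By Markov's inequality, the exploring paths or pairs for which its conclusion fails have total weight below $\alpha/2$, except with probability $\varepsilon$. Hence, outside events of probability $\varepsilon$,
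\begin{align}
\frac1N\sum_j\int_0^1f(X^j_t)^2dt&\ge c_\varepsilon\|f\|^2&&\text{on }\cE_0,\text{ for all }f,\label{eq:coer0}\\
\sum_{i,j}w_{ij}Q_{ij}(f)&\ge c_\varepsilon\|f\|^2&&\text{on }\cE,\text{ for all }f\text{ with mean zero}.\label{eq:coer}
\end{align}
No independence between the paths is used here.

\subsection{Proof of Proposition~\ref{prop:pooled}}

\begin{proof}
Let $\cL f=N^{-1}\sum_j\av{f(X^j)(U^j-\sigma^2(X^j))}$. With $\epsilon_k=(W_{t_k+\Delta}-W_{t_k})/\sqrt\Delta$, It\^o's formula gives
\[
U^j_k-\sigma^2(X^j_{t_k})=\sigma^2(X^j_{t_k})\big((\epsilon_k^j)^2-1\big)+r^j_k,\qquad r^j_k=\cO(\sqrt\Delta),\quad|\E(r^j_k\mid\cF_{t_k})|\le C\Delta .
\]
The terms $r_k^j$ contribute $O(\Delta^2)$ to $\E|\cL\phi_\ell|^2$. The leading terms are martingale differences in $k$, and $\mathrm{Cov}((\epsilon^i_k)^2,(\epsilon^j_k)^2)=2R_{ij}^2$. The kernel
\[
k_m(x)=\sum_\ell\frac{\phi_\ell(x)}{1+\ell^2/m^2}=\pi m\sum_{z\in\Z}e^{-2\pi m|x+z|}
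\]
is nonnegative, is bounded by $Cm$, and has integral one over a period. Therefore
\[
\sum_\ell\frac{\E|\cL\phi_\ell|^2}{1+\ell^2/m^2}\le C\varrho^2,\qquad \varrho^2=m\Delta^2+\frac1{N^2n}\sum_{i,j}\E\av{k_m(X^i-X^j)} .
\]
We always have $\varrho^2\le Cm/n$.

If $|R_{ij}|\le1-1/K$, then $(Y^i,Y^j)$ is a nondegenerate Brownian motion with bounded drift. Its density at time $t$ is at most $Ct^{-1}e^{-|y|^2/(Ct)}$ \cite{Ar68}. So $X_t^i-X_t^j$ modulo $1$ has density at most $Ct^{-1/2}$, and $\E\av{k_m(X^i-X^j)}\le C$ for $m\le n$. If this applies to all $i\ne j$, then $\varrho^2\le C(m/(Nn)+1/n)$.

Now take $f=\widehat\sigma_0^2-\sigma^2$, which satisfies $\|f\|_{C^\beta}\le C$. The definition of $\widehat\sigma_0$ gives $N^{-1}\sum_j\av{f(X^j)^2}\le2\cL f$. By \eqref{eq:disc}, \eqref{eq:HS} and \eqref{eq:coer0},
\[
c_\varepsilon\|f\|^2\le O_P(\varrho)\|f\|_m+o_P(1)\|f\|_m^2 .
\]
With \eqref{eq:norms}, this yields $\|f\|=O_P(\varrho+m^{-\beta})$ on $\cE_0$. Choose $m=n^{1/(2\beta+1)}$ for the first claim, and $m=\min\{(Nn)^{1/(2\beta+1)},n^{1/(2\beta)}\}$ for the second.
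\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Fix $\lambda\in\{\lambda_1,\dots,\lambda_8\}$, drop it from $\Omega,T,M$, and put $m=(nT)^{1/(2\beta+1)}$. Then
\begin{equation}\label{eq:sizes}
Nm=o(n^{1/4}),\qquad Tm^{-2\beta}=m/n,\qquad\|\Omega\|\le\min(T,\Delta^{-2}),\qquad \Delta^2\|\Omega\|\,\|R\|^2\le K .
\end{equation}
Write $\eta=\eta(\sigma)$ and $\Lambda=\lambda G_\sigma^{-2}$. For a periodic $f$, define $D_k(f)$ like $\eta_k$, with $S$ replaced by $x\mapsto\int_0^xf/\sigma$. Let $\bar f=\av{f(X)}\in\R^N$ and
\[
h_k(f)=D_k(f)-\bar f\circ\eta_k,\qquad J=\Omega^{1/2}\big(\av{\eta\eta^\top}+\Lambda\big)\Omega^{1/2},\qquad B(f)=\av{h(f)\eta^\top}\Omega^{1/2}.
\]
The maps $D$, $h$ and $B$ are linear in $f$. The following lemma, proved in Section~\ref{sec:estimates}, contains the stochastic estimates.

\begin{lemma}\label{lm:est}
Under the assumptions of Theorem~\ref{thm:upper}:
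\begin{enumerate}
\item[(i)] $\|J\|+\|J^{-1}\|=O_P(1)$;
\item[(ii)] $\|B(f)\|_F=O_P(N\sqrt{m/n})\|f\|_m$;
\item[(iii)] $\tr(J^{-1}\Omega^{1/2}B(f))=O_P(\sqrt{Tm/n})\|f\|_m$;
\item[(iv)] $|h(f)|_n=O_P(\sqrt{Nm})\|f\|_m$ and $|\Omega^{1/2}h(f)|_n=O_P(\sqrt{Tm})\|f\|_m$;
\item[(v)] $|\Omega^{1/2}h(f)|_n^2\ge cT\sum_{i,j}w_{ij}Q_{ij}(f)-o_P(T)\|f\|_m^2$;
\item[(vi)] $|D(f)|_n=O_P(\sqrt N)\|f\|_m$ and $N^{-1/2}|\eta|_n=1+O_P\big(\|R\|_F/(N\sqrt n)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Step 1: rewriting the contrast.} Consider the neighbourhood
\[
\mathcal U_\lambda=\big\{\varsigma\in\Sigma:\ T\,d(\varsigma,\sigma)^2\le n^{-1/4}/m\big\}.
\]
Given $\varsigma\in\mathcal U_\lambda$, multiply it by a constant so that $f=\sigma/\varsigma-1$ has mean zero. Then $c\le1+f\le C$, $\|f\|_{C^\beta}\le C$ and $\|f\|\asymp d(\varsigma,\sigma)$. By \eqref{eq:norms}, \eqref{eq:sizes} and $T\ge N/2$,
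\begin{equation}\label{eq:small}
Tm\|f\|_m^2\le Cn^{-1/4},\qquad (N^2+Nm)\|f\|_\infty^2=o(1).
\end{equation}

Let $F=\diag(1+\bar f)^{-1}$. Since $\eta(\varsigma)=\eta+D(f)=F^{-1}(\eta+Fh)$, we have
\begin{equation}\label{eq:factor}
\Gamma(\varsigma)+\lambda I=G_\sigma\big(C_f\Gamma^*C_f+\Lambda\big)G_\sigma,\qquad \Gamma^*=\av{(\eta+Fh)(\eta+Fh)^\top}.
\end{equation}
Here $C_f$ is diagonal, and its $j$th entry is the ratio of the arithmetic and geometric means of $1+f(X^j_{t_k})$ over $k$. These entries lie in $[1,C]$. As $\Lambda$ is diagonal, the expansion in principal minors of $\Gamma^*$ gives $\det(C_f\Gamma^*C_f+\Lambda)\ge\det(\Gamma^*+\Lambda)$.

Put $P=J^{-1/2}\Omega^{1/2}$, so that $P(\av{\eta\eta^\top}+\Lambda)P^\top=I$. Then
\[
P(\Gamma^*+\Lambda)P^\top=I+A+A^\top+\Xi,\qquad A=PFB(f)J^{-1/2},\quad\Xi=PF\av{hh^\top}FP^\top\succeq0,
\]
and consequently
\begin{equation}\label{eq:logdet}
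\gamma_\lambda(\varsigma)-\gamma_\lambda(\sigma)\ge\log\det(I+A+A^\top+\Xi).
\end{equation}

\emph{Step 2: local bounds.} All bounds in this step are uniform on $\mathcal U_\lambda$. We have $\|F-I\|\le C\|f\|_\infty$ and $\|\Omega^{1/2}\|_F=\sqrt T$. Lemma~\ref{lm:est}(i)--(iii) and \eqref{eq:small} give $\|A\|_F=o_P(\sqrt T)\|f\|_m$ and
\[
|\tr A|\le|\tr(J^{-1}\Omega^{1/2}B)|+O_P(\sqrt T)\|f\|_\infty\|B\|_F=O_P(Tm^{-\beta})\|f\|_m .
\]
By Lemma~\ref{lm:est}(iv) and \eqref{eq:small},
\[
|\Omega^{1/2}(F-I)h|_n\le C\sqrt T\|f\|_\infty|h|_n=o_P(\sqrt T)\|f\|_m .
\]
Since $\tr\Xi=|J^{-1/2}\Omega^{1/2}Fh|_n^2$, we get $\tr\Xi=O_P(Tm)\|f\|_m^2=o_P(1)$. Lemma~\ref{lm:est}(i), (v) and \eqref{eq:coer} also give
\[
\tr\Xi\ge c_\varepsilon T\|f\|^2-o_P(T)\|f\|_m^2
\]
on $\cE$, outside an event of probability $\varepsilon$.

With probability tending to one, $E=A+A^\top+\Xi$ has norm at most $1/2$ and $\tr\Xi\le1/4$. In that case
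\[
\log\det(I+E)\ge\tr E-\|E\|_F^2\ge2\tr A+\tfrac12\tr\Xi-8\|A\|_F^2 .
\]
Inserting this in \eqref{eq:logdet}, we obtain
\[
T^{-1}\big(\gamma_\lambda(\varsigma)-\gamma_\lambda(\sigma)\big)\ge c_\varepsilon\|f\|^2-o_P(1)\|f\|_m^2-O_P(m^{-\beta})\|f\|_m .
\]
By \eqref{eq:norms}, it follows that on $\cE$,
\begin{equation}\label{eq:local}
\sup\big\{d(\varsigma,\sigma):\ \varsigma\in\mathcal U_\lambda,\ \gamma_\lambda(\varsigma)\le\gamma_\lambda(\sigma)\big\}=O_P(m^{-\beta}).
\end{equation}

Next, $C_f\Gamma^*C_f+\Lambda=C_f(\Gamma^*+\Lambda C_f^{-2})C_f$, and the entries of $C_f$ and $G_\sigma$ lie in $[c,C]$. So $\tr(\Gamma(\varsigma)+\lambda I)^{-1}$ is within constant factors of $\tr(\Gamma^*+\Lambda)^{-1}=\tr(P^\top(I+E)^{-1}P)$. Hence, uniformly on $\mathcal U_\lambda$,
\begin{equation}\label{eq:That}
\tr(\Gamma(\varsigma)+\lambda I)^{-1}/T\quad\text{and its inverse are }O_P(1).
\end{equation}

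\emph{Step 3: induction.} We show that on $\cE$, for $l=1,\dots,8$,
\begin{equation}\label{eq:ind}
T_{\lambda_l}\,d(\widehat\sigma_{l-1},\sigma)^2=o_P(n^{-1/2}).
\end{equation}
Taking $\lambda=1$ and a coordinate vector in \eqref{eq:H} gives $\sum_jw_{ij}\le2K/N$. Thus $\cE$ is contained in the event $\cE_0$ with threshold $\alpha/(2K)$. As $T_{\lambda_1}\le Nn^{1/4}$, Proposition~\ref{prop:pooled} and Assumption~\ref{ass:growth} give \eqref{eq:ind} for $l=1$.

Suppose that \eqref{eq:ind} holds for some $l$. Note that $n^{-1/2}=o(n^{-1/4}/m)$. Up to an event of vanishing probability, $\widehat\sigma_{l-1}$ therefore belongs to $\mathcal U_{\lambda_l}$. By \eqref{eq:That}, the constraint set in \eqref{eq:est} then contains $\sigma$ and is contained in $\mathcal U_{\lambda_l}$. So \eqref{eq:local} applies and gives
\[
d(\widehat\sigma_l,\sigma)=O_P(m^{-\beta}),\qquad\text{that is,}\qquad T_{\lambda_l}d(\widehat\sigma_l,\sigma)^2=O_P(m/n)=o_P(n^{-3/4}).
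\]
Since $T_{\lambda_{l+1}}\le n^{1/4}T_{\lambda_l}$, we get \eqref{eq:ind} for $l+1$. For $l=8$ we have $m^{-\beta}=\psi_n$, which proves (i).

\emph{Step 4: the constant factor.} The estimator $\widehat a$ is unchanged when $\widehat\sigma$ is rescaled. With $f$ associated with $\widehat\sigma$ as in Step~1,
\[
\widehat a=\sigma^2(1+f)^{-2}N^{-1}|\eta+D(f)|_n^2 .
\]
On $\cE$ we have $\|f\|_m=O_P(\psi_n)$, and Lemma~\ref{lm:est}(vi) proves (ii).
\end{proof}

\subsection{Proof of Lemma~\ref{lm:est}}\label{sec:estimates}

\begin{proof}
\emph{Step 1: expansions.} The Haar functions
\[
H_k=(2\Delta)^{-1/2}\big(\one_{[t_k+\Delta,t_k+2\Delta)}-\one_{[t_k,t_k+\Delta)}\big)
\]
are orthonormal, and $\eta_k=\int H_k\,dY$. Define
\[
\xi_k=\int H_k\,dW,\quad\chi_k=\frac1\Delta\int H_kW\,dt,\quad v_k=\frac1\Delta\int H_kV\,dt,\quad\nu_k=\mu'(Y_{t_k})\circ\chi_k+v_k .
\]
The vectors $\xi_k$ and $\chi_k$ are centred Gaussian, are independent of $\cF_{t_k}$, and have covariances $R$ and $R/3$. The Cauchy--Schwarz inequality and Assumption~\ref{ass:coef} with $s=\Delta$ give $\av{vv^\top}\preceq L^2I$. In particular $|\nu|_n=\cO(\sqrt N)$.

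On block $k$, write $\widetilde W_s=W_{t_k+s}-W_{t_k}$ for $s\le2\Delta$. Call a function of $(Y_{t_k},\widetilde W)$ even or odd according to its parity in $\widetilde W$. Odd variables, such as $\xi_k$ and $\chi_k$, are centred given $\cF_{t_k}$. In each coordinate, with $y=Y_{t_k}$, Taylor's formula gives
\[
\mu(Y_{t_k+s})=\mu(y)+\mu'(y)\widetilde W_s+\Big\{\mu'(y)\int_0^s(\mu(y)+V_{t_k+u})\,du+\tfrac12\mu''(y)\widetilde W_s^2\Big\}+\cO(\Delta^{3/2}).
\]
The term in braces is even and is $\cO(\Delta)$. Integrating against $H_k$ yields, coordinatewise,
\begin{equation}\label{eq:expeta}
\eta_k=\xi_k+\Delta\nu_k+\Delta^{3/2}e_k+\cO(\Delta^2),\qquad e_k\text{ even},\quad e^j_k=\cO(1).
\end{equation}

Let $f$ be deterministic and $g(y)=f(S^{-1}(y))$. Then $D_k(f)$ is the normalized second difference along $Y$ of a primitive of $g$. Taylor's formula gives, coordinatewise,
\begin{equation}\label{eq:expD}
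D_k(f)=f(X_{t_k})\circ\eta_k+\sqrt\Delta\,g'(Y_{t_k})\circ\zeta_k+\cO(\Delta m^2[f]),\qquad\zeta_k=\frac{\widetilde W_{2\Delta}^2-2\widetilde W_\Delta^2}{2\sqrt2\,\Delta}.
\end{equation}
The vector $\zeta_k$ is even and centred. With $\tilde f_k=f(X_{t_k})-\bar f$, and using $|\eta-\xi|_n=\cO(\sqrt N\Delta)$, we get
\begin{equation}\label{eq:exph}
h_k(f)=\tilde f_k\circ\xi_k+\sqrt\Delta\,g'(Y_{t_k})\circ\zeta_k+r_k,\qquad|r|_n=\cO(\sqrt N\Delta m^2[f]).
\end{equation}

\emph{Step 2: a design independent of the noise.} As in L\'evy's construction of Brownian motion, set $\omega_t=\sum_k\xi_k\int_0^tH_k$ and $\check W=W-\omega$. The $\xi_k$ are i.i.d.\ and independent of the $\sigma$-field $\cG$ generated by $\check W$. Moreover $\omega_{t_k}=0$ and $\int H_k\omega\,dt=0$, so $\chi_k$ is $\cG$-measurable.

Let $\check Y$ solve \eqref{eq:lamperti} with $\check W$ in place of $W$. Each coordinate of $u=Y-\check Y-\omega$ satisfies
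\[
|u_t|\le C\int_0^t\big(|u_s|+\omega_s^2\big)ds+\Big|\int_0^t\mu'(\check Y_s)\,\omega_s\,ds\Big| .
\]
We have $\omega_s^2=\cO(\Delta)$. Given $\cG$, the last integral is centred Gaussian with variance at most $Cn\Delta^3$. Gronwall's lemma in $L^q$ therefore gives
\begin{equation}\label{eq:dec}
Y^j_{t_k}-\check Y^j_{t_k}=\cO(\Delta).
\end{equation}

Define $\check\nu_k$ and $\check\Lambda$ like $\nu_k$ and $\Lambda$, with $\check Y_{t_k}$ in place of $Y_{t_k}$. Put
\[
\check f_k=g(\check Y_{t_k}),\qquad z_k=\check f_k-\av{\check f},\qquad Z_k=\diag(z_k),\qquad a_k=\Delta\Omega^{1/2}\check\nu_k .
\]
All these are $\cG$-measurable, and $|a|_n=\cO(\sqrt N)$. Given $\cF_{t_k}$, the vector $\mu'(\check Y_{t_k})\circ\chi_k$ has covariance at most $C\|R\|I$. The average of its outer products differs from the average of these covariances by a martingale average, whose expected Frobenius norm is at most $CN/\sqrt n$. Hence $\E\|\av{\check\nu\check\nu^\top}\|\le C\|R\|$, and by \eqref{eq:sizes},
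\begin{equation}\label{eq:aa}
\|R\|\;\E\|\av{aa^\top}\|\le C .
\end{equation}

\emph{Step 3: proof of (i).} The matrix $\check J=\Omega^{1/2}(R+\check\Lambda)\Omega^{1/2}+\av{aa^\top}$ is $\cG$-measurable. It satisfies $\check J\succeq cI$, and $\|\check J\|=O_P(1)$ by \eqref{eq:aa}. By \eqref{eq:expeta} and \eqref{eq:dec},
\[
|\Omega^{1/2}\eta-\Omega^{1/2}\xi-a|_n=\cO(\sqrt{N\Delta}),\qquad\|\Omega^{1/2}(\Lambda-\check\Lambda)\Omega^{1/2}\|_F=\cO(\sqrt N\Delta).
\]
The vectors $\Omega^{1/2}\xi_k$ have covariance at most $I$. Computing second moments given $\cG$, we see that $\Omega^{1/2}(\av{\xi\xi^\top}-R)\Omega^{1/2}$ and $\Omega^{1/2}\av{\xi a^\top}$ have Frobenius norm $O_P(N/\sqrt n)$. Together with the inequality $\|\av{xy^\top}\|_F\le|x|_n|y|_n$, this gives
\begin{equation}\label{eq:J}
\|J-\check J\|+\|J^{-1}-\check J^{-1}\|=O_P(N/\sqrt n),
\end{equation}
and (i) follows.

\emph{Step 4: proof of (ii) and (iii).} Let $\check B(f)=\av{Z\xi\,(\Omega^{1/2}\xi+a)^\top}$. We claim that
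\begin{equation}\label{eq:BB}
\E\|B(f)-\check B(f)\|_F^2\le CN^2\Delta^2m^4[f]^2\le Cn^{-1}[f]^2 .
\end{equation}
To see this, multiply \eqref{eq:exph} by \eqref{eq:expeta} and recall that $\Delta\|\Omega^{1/2}\|\le1$. There are four kinds of terms.
\begin{itemize}
\item The term $\av{(\tilde f\circ\xi)(\xi+\Delta\nu)^\top}\Omega^{1/2}$ differs from $\check B(f)$ by $\cO(N\Delta m[f])$, by \eqref{eq:dec}.
\item The term $\sqrt\Delta\av{(g'(Y)\circ\zeta)(\xi+\Delta\nu)^\top}\Omega^{1/2}$ is an average of martingale differences. Indeed $\zeta_k\xi_k^\top$ and $\zeta_k\chi_k^\top$ are odd, $\zeta_k$ is centred and $v_k$ is deterministic. Its $L^2$ norm is at most $CN\Delta m[f]$.
\item We have $\av{(\tilde f\circ\xi)e^\top}=\av{(f(X)\circ\xi)e^\top}-\diag(\bar f)\av{\xi e^\top}$, and both averages have odd summands. So $\Delta^{3/2}\av{(\tilde f\circ\xi)e^\top}\Omega^{1/2}$ has $L^2$ norm at most $CN\Delta[f]$.
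\item Every other product is $\cO(N\Delta m^2[f])$, by $\|\av{xy^\top}\|_F\le|x|_n|y|_n$.
\end{itemize}
This proves \eqref{eq:BB}.

Given $\cG$, the summands of $\check B(f)$ are independent. Their means $Z_kR\,\Omega^{1/2}$ average to zero, because $\av z=0$. Thus $\E\|\check B(f)\|_F^2\le CN^2n^{-1}\|f\|_\infty^2$. With \eqref{eq:BB} and Lemma~\ref{lm:unif}, we obtain (ii).

For (iii), write
\[
\tr\big(\check J^{-1}\Omega^{1/2}\check B(f)\big)=\av{\xi^\top\Omega^{1/2}\check J^{-1}\Omega^{1/2}Z\xi}+\av{a^\top\check J^{-1}\Omega^{1/2}Z\xi}.
\]
Given $\cG$, both averages are centred and have independent summands. The $k$th summand of the first has conditional variance at most
\[
2\|R^{1/2}\Omega^{1/2}\check J^{-1}\Omega^{1/2}Z_kR^{1/2}\|_F^2\le C\,z_k^\top Mz_k\le CT\|f\|_\infty^2,
\]
by \eqref{eq:H}. In the second, the conditional variances have average
\[
\av{|R^{1/2}Z\Omega^{1/2}\check J^{-1}a|^2}\le C\|f\|_\infty^2\,T\,\|R\|\,\|\av{aa^\top}\| ,
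\]
whose expectation is at most $CT\|f\|_\infty^2$ by \eqref{eq:aa}. By Lemma~\ref{lm:unif}, the trace is $O_P(\sqrt{Tm/n})\|f\|_m$. Replacing $(\check J,\check B)$ by $(J,B)$ changes it by at most
\[
C\sqrt T\,\|B-\check B\|_F+\sqrt T\,\|J^{-1}-\check J^{-1}\|\,\|B\|_F .
\]
This has the same order, by \eqref{eq:BB}, Lemma~\ref{lm:unif}, \eqref{eq:J}, part (ii) and $N^2=o(\sqrt n)$.

\emph{Step 5: proof of (iv), (v) and (vi).} By \eqref{eq:exph}, $|h(f)|_n=\cO(\sqrt N[f])$, and Lemma~\ref{lm:unif} gives the first bound in (iv). By \eqref{eq:expD}, \eqref{eq:exph} and \eqref{eq:dec}, both $|h(f)-Z\xi|_n$ and $|D(f)-\check f\circ\xi|_n$ are $\cO(m\sqrt{N\Delta}\,[f])$. Since $Nm^3=o(n)$, Lemma~\ref{lm:unif} yields
\begin{equation}\label{eq:hz}
|h(f)-Z\xi|_n+|D(f)-\check f\circ\xi|_n=o_P(1)\|f\|_m .
\end{equation}

Given $\cG$, the variables $|\Omega^{1/2}Z_k\xi_k|^2$ are independent. Their means are $z_k^\top Mz_k$, and their second moments are at most $3(z_k^\top Mz_k)^2\le CT^2\|f\|_\infty^4$. By Lemma~\ref{lm:unif}(ii),
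\begin{equation}\label{eq:quad}
|\Omega^{1/2}Z\xi|_n^2=\av{z^\top Mz}+O_P(Tm/\sqrt n)\|f\|_m^2 .
\end{equation}
Combine \eqref{eq:hz}, \eqref{eq:quad} and $\|\Omega\|\le T$. The right inequality in \eqref{eq:H}, with \eqref{eq:norms}, gives the second bound in (iv). The left inequality gives
\[
|\Omega^{1/2}h(f)|_n^2\ge cT\sum_{i,j}w_{ij}\min_{x\in\R}\av{(\check f^i-\check f^j-x)^2}-o_P(T)\|f\|_m^2 .
\]
By \eqref{eq:dec}, the bound \eqref{eq:disc} also holds with $\check f^j_k$ in place of $f(X^j_{t_k})$. Applying it to the two marginals of $w$ proves (v).

The argument for \eqref{eq:quad} also shows that $|\check f\circ\xi|_n^2=|\check f|_n^2+o_P(N)\|f\|_m^2$. Furthermore,
\[
|\check f|_n^2\le2\|f\|^2\sum_j\sup\ell_j+o_P(N)\|f\|_m^2 .
\]
With \eqref{eq:hz} and $\E\sup\ell_j\le C$, this gives the first bound in (vi). Finally, $N^{-1}|\xi|_n^2$ has mean one and variance $4\|R\|_F^2/(N^2n)$, and $N^{-1/2}|\eta-\xi|_n=\cO(\Delta)$. Since $\Delta\le(Nn)^{-1/2}\le\|R\|_F/(N\sqrt n)$, the second bound follows.
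\end{proof}

\subsection{Proof of Lemma~\ref{lm:poincare}}\label{sec:poincare}

The idea is that the first third of the path controls all functions except those in a space of bounded dimension. This space is known at time $1/3$, so the rest of the path can be used to control it.

\begin{proof}
Let $\theta=S(1)\in[e^{-L},e^L]$ and $\T=\R/\theta\Z$. The change of variables $g(y)=f(S^{-1}(y))$ alters norms and occupation densities by bounded factors. Relabel the pair as $(Y^1,Y^2)$. By Girsanov's theorem, its law has a density with bounded second moment with respect to the law of $(W^i,W^j)$. The same is true for a single path. By the Cauchy--Schwarz inequality, we may therefore assume that there is no drift. In this proof, $\|g\|$ is the norm of $L^2(\T)$.

We use two classical facts on Brownian local time. Its supremum over space has finite moments \cite[Chapter~XI]{RY99}. It is continuous, and it is positive in the interior of the range (Ray's theorem, \cite[Chapter~6]{MP10}). The first fact, with the moments of the range, gives $\E\sup\ell_j\le C$.

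The two facts also provide $\ell_0=\ell_0(\varepsilon,L)>0$ such that the following holds outside an event of probability $\varepsilon$. The occupation densities of $Y^1$ and $Y^2$ on $\T$ over $[0,1]$ are at most $1/\ell_0$. If $Y^1$ explores, its occupation densities on $\T$ over $[0,1/3]$ and over $[1/3,2/3]$ are at least $\ell_0$. This proves (i). Let $\mathcal A$ be the event on which all these upper and lower bounds hold.

For $g\in L^2(\T)$ with mean zero and a time interval $I$, put
\[
Z_t=g(Y^1_t)-g(Y^2_t),\qquad Q_I(g)=\min_c\int_I(Z_t-c)^2dt .
\]
This is a bounded quadratic form in $g$, and $Q_{[0,1]}\ge Q_{[0,1/3]}+Q_{[1/3,1]}$.

\emph{Step 1: reduction to bounded dimension.} Let $O$ be the operator on $L^2(\T)$ with bilinear form $\int_0^{1/3}g_1(Y^1_t)g_2(Y^2_t)\,dt$. We claim that
\begin{equation}\label{eq:S4}
\E\tr(OO^*)^2\le C .
\end{equation}
Expand the trace of a finite section in the Fourier basis. It is a sum over $k,k',l,l'$ of time integrals of
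\[
\theta^{-4}\exp\Big(\frac{2\pi\mathrm i}\theta\sum_{r=1}^4p_r\cdot(Y^1_{s_r},Y^2_{s_r})\Big),
\]
where $p_1=(-k,l)$, $p_2=(k',-l)$, $p_3=(-k',l')$ and $p_4=(k,-l')$. These four vectors sum to zero, and the planar Brownian motion is uniformly nondegenerate. On the region $s_{r_1}<s_{r_2}<s_{r_3}<s_{r_4}$, independence of the increments therefore bounds the expected integral by
\[
C\,(1+|p_{r_1}|^2)^{-1}(1+|p_{r_1}+p_{r_2}|^2)^{-1}(1+|p_{r_4}|^2)^{-1}.
\]
By symmetry, there are two cases.
\begin{itemize}
\item If $(r_1,r_4)=(1,2)$, the second coordinate of $p_{r_1}+p_{r_2}$ is $l\pm l'$. Summing over $l'$, and then over $k$ and $k'$, leaves $C\sum_l(1+|l|)^{-2}<\infty$.
\item If $(r_1,r_2,r_4)=(1,2,3)$, summing over $l$ and $l'$ leaves
\[
C\sum_{k,k'}(1+|k|)^{-1}(1+|k-k'|^2)^{-1}(1+|k'|)^{-1},
\]
which is finite by Young's convolution inequality.
\end{itemize}
Monotone convergence gives \eqref{eq:S4}.

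Outside an event of probability $\varepsilon$, the operator $O$ thus has at most $D-1$ singular values above $\ell_0/4$, for some $D=D(\varepsilon,L,K)$. On $\mathcal A$,
\[
Q_{[0,1/3]}(g)\ge\ell_0\|g\|^2-2\|g\|\,\|Og\|-3\Big(\int_0^{1/3}Z_t\,dt\Big)^2,
\]
which is at least $\ell_0\|g\|^2/2$ on a subspace of codimension at most $D$. Let $E$ be the spectral subspace of $Q_{[0,1/3]}$ for the interval $[0,\ell_0/2)$, with orthogonal projector $P_E$. It is $\cF_{1/3}$-measurable, it satisfies
\begin{equation}\label{eq:past}
Q_{[0,1/3]}(g)\ge\tfrac12\ell_0\|g-P_Eg\|^2,
\end{equation}
and $\dim E\le D$ on the event just described.

\emph{Step 2: control of a given subspace.} We now argue conditionally on $\cF_{1/3}$. For a standard Gaussian variable $\mathsf N$, define
\[
v_s(y)=\mathrm{Var}\,g(y+\sqrt s\,\mathsf N),\qquad\|g\|_{(s)}^2=\int_\T v_s=\sum_k\big(1-e^{-s(2\pi k/\theta)^2}\big)|g_k|^2,
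\]
where the $g_k$ are the coefficients of $g$ in the orthonormal Fourier basis. Changing $s$ by a constant factor gives an equivalent norm, uniformly in $s$. Also $\|g\|_{(s)}^2\ge cs\|g\|^2$ for $s\le1$. For small $\tau$ and $t\in[1/3,2/3]$, let $q_t=Q_{[t,t+\tau]}(g)/\tau$. Then
\begin{equation}\label{eq:sliding}
Q_{[1/3,1]}(g)\ge\int_{1/3}^{2/3}q_t\,dt .
\end{equation}

We have $q_t=(2\tau^2)^{-1}\int_0^\tau\!\int_0^\tau(Z_{t+s}-Z_{t+s'})^2ds\,ds'$. Take $s\in[\tau/4,\tau/2]$ and $s'\in[3\tau/4,\tau]$. Given $\cF_t$, the vector $(Y^1_{t+s},Y^2_{t+s},Y^1_{t+s'},Y^2_{t+s'})$ is Gaussian with covariance between $c\tau I$ and $C\tau I$. Its density is therefore at least a constant times that of a Gaussian vector with the same mean and covariance $c\tau I$. It follows that $\E(q_t\mid\cF_t)\ge c'v_{c\tau}(Y^1_t)$. On $\mathcal A$ this gives
\begin{equation}\label{eq:pred}
\int_{1/3}^{2/3}\E(q_t\mid\cF_t)\,dt\ge c\,\ell_0\|g\|_{(\tau)}^2 .
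\end{equation}

Next we bound the fluctuations. By the strong Markov property, Brownian local time at time $\tau$ and level $x$ has $L^2$ norm at most $\sqrt\tau\,e^{-x^2/(4\tau)}$. The occupation formula and Minkowski's inequality give
\[
\E(q_t^2\mid\cF_t)^{1/2}\le C\big(v_{2\tau}(Y^1_t)+v_{2\tau}(Y^2_t)\big).
\]
A comparison of Gaussian densities shows that $v_{2\tau}(y)\le Cv_{4\tau}(y')$ when $|y-y'|\le\sqrt\tau$. Averaging over $y'$ gives $\sup v_{2\tau}\le C\tau^{-1/2}\|g\|_{(\tau)}^2$. The expected occupation densities on $\T$ are bounded, whatever the starting point. Finally, the variables $q_t-\E(q_t\mid\cF_t)$ are orthogonal at times that are at least $\tau$ apart. Hence, for each fixed $g$,
\[
\E\Big(\int_{1/3}^{2/3}\big(q_t-\E(q_t\mid\cF_t)\big)dt\Big)^2\le2\tau\int_{1/3}^{2/3}\E q_t^2\,dt\le C\sqrt\tau\,\|g\|_{(\tau)}^4 .
\]

The integral on the left is a quadratic form in $g$. When $\dim E\le D$, polarize it in a $\|\cdot\|_{(\tau)}$-orthonormal basis of $E$. Its largest absolute value on the corresponding unit ball of $E$ then has $L^2$ norm at most $CD\tau^{1/4}$. Choose $\tau=\tau(\varepsilon,L,K)$ small. By \eqref{eq:sliding} and \eqref{eq:pred}, on $\mathcal A$ and outside a further event of probability $\varepsilon$,
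\begin{equation}\label{eq:future}
Q_{[1/3,1]}(g)\ge c\,\ell_0\tau\|g\|^2\qquad\text{for all }g\in E .
\end{equation}

\emph{Step 3: conclusion.} On $\mathcal A$ we have $Q_{[1/3,1]}(g)\le4\|g\|^2/\ell_0$. So \eqref{eq:future} gives
\[
\|P_Eg\|\le C_\varepsilon\big(Q_{[1/3,1]}(g)^{1/2}+\|g-P_Eg\|\big).
\]
With \eqref{eq:past}, we obtain $\|g\|^2\le C_\varepsilon Q_{[0,1]}(g)$ for all $g$ with mean zero. The excluded events have total probability at most $3\varepsilon$, and $\varepsilon$ is arbitrary.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let $\Omega=\Omega_{\Delta^2}$, $T=\Ne$ and $m=\lceil(nT)^{1/(2\beta+1)}\rceil$. Then $m\to\infty$ and $Nm^2\le4n$.

\emph{Step 1: a prior on the trends.} Let $V_t=\sqrt\Delta\,\epsilon_k$ on $[k\Delta,(k+1)\Delta)$, where the $\epsilon_k$ are i.i.d.\ $\mathcal N(0,I)$ and independent of $W$. Since $N=o(n)$, with probability tending to one we have $\max_{j,k}|\epsilon^j_k|\le\sqrt n$ and $\|\Delta\sum_k\epsilon_k\epsilon_k^\top\|\le2$. On this event $|V^j_t|\le1$, and for $|u|=1$ and every $s$,
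\[
\int_0^{1-s}\big(u^\top(V_{t+s}-V_t)\big)^2dt\le4\min(s,\Delta)\,\Delta\sum_k(u^\top\epsilon_k)^2\le8s .
\]
So $V$ is admissible, and it suffices to bound the error probability averaged over this prior.

Let $Z=W+\int_0^\cdot V$. Under the prior, the increments of $Z$ on the grid are i.i.d.\ $\mathcal N(0,\Delta\Omega^{-1})$. On the grid, $Z$ therefore has the law of a Brownian motion $\widetilde Z$ with covariance $\Omega^{-1}=R+\Delta^2I$.

\emph{Step 2: the hypotheses.} Fix a nonzero $\varphi\in C_c^\infty((0,1))$ and a small $a>0$. For $\omega\in\{0,1\}^m$, let $\varphi_\omega$ be the $1$-periodic function equal on $[0,1]$ to
\[
a\,m^{-\beta-1}\sum_{r=0}^{m-1}\omega_r\varphi(mx-r).
\]
Put $\Phi_\omega(x)=x+\varphi_\omega(x)$. By It\^o's formula, $X=\Phi_\omega(Z)$ solves \eqref{eq:model} with
\[
\sigma_\omega(\Phi_\omega(x))=1+\varphi_\omega'(x),\qquad b_\omega(\Phi_\omega(x))=\tfrac12\varphi_\omega''(x).
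\]
Since $\|\varphi_\omega\|_{C^{\beta+1}}\le Ca$, these coefficients satisfy Assumption~\ref{ass:coef} for small $a$.

We have $\|\log\sigma_\omega-\varphi'_\omega\|_\infty\le Ca^2m^{-2\beta}$ and $\int_0^1\varphi_\omega'=0$. The Varshamov--Gilbert bound \cite[Lemma~2.9]{Ts09} provides at least $2^{m/8}$ sequences $\omega$ at mutual Hamming distance at least $m/8$. For two of them,
\begin{equation}\label{eq:sep}
C\|\sigma_\omega^2-\sigma_{\omega'}^2\|\ge d(\sigma_\omega,\sigma_{\omega'})\ge c\,a\,m^{-\beta}.
\end{equation}

\emph{Step 3: the Kullback divergence.} Let $P_\omega$ be the law of the data, averaged over $V$. Let $\mathbf z\in\R^{Nn}$ be the Gaussian vector of the values of $\widetilde Z$ at times $\Delta,\dots,1$, and let $\mathbf Q$ be its precision matrix. Then $P_0$ is the law of $\mathbf z$ and $P_\omega$ is the law of $\mathbf z+\varphi_\omega(\mathbf z)$. By the change of variables formula,
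\[
\mathrm{KL}(P_\omega,P_0)=\E\Big[\mathbf z^\top\mathbf Q\varphi_\omega(\mathbf z)+\tfrac12\varphi_\omega(\mathbf z)^\top\mathbf Q\varphi_\omega(\mathbf z)-\sum_i\log\big(1+\varphi'_\omega(\mathbf z_i)\big)\Big].
\]
By Gaussian integration by parts, the first term has expectation $\E\sum_i\varphi_\omega'(\mathbf z_i)$. The first and third terms together therefore contribute at most $Nn\|\varphi_\omega'\|_\infty^2$.

Since $\varphi_\omega(0)=0$, the second term equals
\[
\frac1{2\Delta}\sum_{k=0}^{n-1}\big|\Omega^{1/2}\big(\varphi_\omega(\widetilde Z_{(k+1)\Delta})-\varphi_\omega(\widetilde Z_{k\Delta})\big)\big|^2 .
\]
Apply It\^o's formula to each increment. By \eqref{eq:H},
\[
z^\top\big(\Omega\circ(R+\Delta^2I)\big)z\le(K+1)T\max_jz_j^2 .
\]
After multiplication by $\Omega^{1/2}$, the martingale part thus has second moment at most $C\Delta T\|\varphi_\omega'\|_\infty^2$. The finite variation part has squared norm at most $CTN\Delta^2\|\varphi_\omega''\|_\infty^2$. Using $N\le2T$ and $Nm^2\le4n$, we conclude that
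\[
\mathrm{KL}(P_\omega,P_0)\le Ca^2nTm^{-2\beta}\le Ca^2m .
\]

\emph{Step 4: conclusion.} By Fano's inequality, every test between these hypotheses has average error probability at least
\[
1-\frac{Ca^2m+\log2}{(m/8)\log2}\ge1-C'a^2-o(1).
\]
With \eqref{eq:sep}, letting $a\to0$ proves the first claim.

If $\lambda_{\min}(R)\ge\Delta^2$, take $V=0$ instead. Then $\Omega$ is replaced by $R^{-1}\preceq2\Omega$ in Step~3, and the same bounds hold.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:level}}

\begin{proof}
Take $b=0$, $V=0$ and $\sigma^2\equiv\vartheta\in[1,2]$. The data are equivalent to $n$ independent $\mathcal N(0,\vartheta R)$ vectors.

In (i), the Kullback divergence from the case $\vartheta=1$ is at most $CNn(\vartheta-1)^2$. In (ii), choose $R=R_\vartheta$ so that
\[
\vartheta R_\vartheta=\tfrac12I+(\vartheta-\tfrac12)\one\one^\top .
\]
The correlation $1-1/(2\vartheta)$ lies in $[1/2,3/4]$. Only one eigenvalue of this covariance depends on $\vartheta$, and its relative change is at most $2(\vartheta-1)$. The divergence is therefore at most $Cn(\vartheta-1)^2$.

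Let $\psi$ be the claimed rate and $q$ an integer, and consider the values $\vartheta=1+2rc\psi$ for $0\le r<q$. By Pinsker's inequality, the corresponding laws are within $Cqc$ of the first one in total variation. The $q$ events on which an estimator is at distance less than $c\psi$ from these values are disjoint. One of them thus has probability at most $1/q+Cqc$ under its own hypothesis. Let $c\to0$ and then $q\to\infty$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ab19} Abraham, K. (2019). Nonparametric Bayesian posterior contraction rates for scalar diffusions with high-frequency data. \emph{Bernoulli} \textbf{25}, 2696--2728.

\bibitem{Ar68} Aronson, D.~G. (1968). Non-negative solutions of linear parabolic equations. \emph{Ann. Scuola Norm. Sup. Pisa} \textbf{22}, 607--694.

\bibitem{BHMR14} Bibinger, M., Hautsch, N., Malec, P. \& Rei{\ss}, M. (2014). Estimating the quadratic covariation matrix from noisy observations: local method of moments and efficiency. \emph{Ann. Statist.} \textbf{42}, 1312--1346.

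\bibitem{BC64} Box, G.~E.~P. \& Cox, D.~R. (1964). An analysis of transformations. \emph{J. Roy. Statist. Soc. Ser. B} \textbf{26}, 211--252.

\bibitem{CM23} Comte, F. \& Marie, N. (2023). Nonparametric drift estimation from diffusions with correlated Brownian motions. \emph{J. Multivariate Anal.} \textbf{198}, 105222.

\bibitem{DBS94} Donnell, D.~J., Buja, A. \& Stuetzle, W. (1994). Analysis of additive dependencies and concurvities using smallest additive principal components. \emph{Ann. Statist.} \textbf{22}, 1635--1668.

\bibitem{EM24} Ella-Mintsa, E. (2024). Nonparametric estimation of the diffusion coefficient from i.i.d.\ S.D.E.\ paths. \emph{Stat. Inference Stoch. Process.} \textbf{27}.

\bibitem{EM25} Ella-Mintsa, E.-M. (2025). Minimax rates of convergence for the nonparametric estimation of the diffusion coefficient from time-homogeneous SDE paths. arXiv:2501.15933.

\bibitem{Fi61} Fiedler, M. (1961). \"Uber eine Ungleichung f\"ur positiv definite Matrizen. \emph{Math. Nachr.} \textbf{23}, 197--199.

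\bibitem{GY21} Gloter, A. \& Yoshida, N. (2021). Adaptive estimation for degenerate diffusion processes. \emph{Electron. J. Stat.} \textbf{15}, 1424--1472.

\bibitem{Ho99} Hoffmann, M. (1999). $L_p$ estimation of the diffusion coefficient. \emph{Bernoulli} \textbf{5}, 447--481.

\bibitem{MP10} M\"orters, P. \& Peres, Y. (2010). \emph{Brownian Motion}. Cambridge University Press.

\bibitem{RY99} Revuz, D. \& Yor, M. (1999). \emph{Continuous Martingales and Brownian Motion}, 3rd edn. Springer.

\bibitem{Ri27} Ribordy, M. (2027). Minimax estimation of the diffusion coefficient of a multidimensional stochastic process via neural networks. arXiv:2612.43998.

\bibitem{Ta96} Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} \textbf{6}, 587--600.

\bibitem{Ts09} Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

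\bibitem{Ze62} Zellner, A. (1962). An efficient method of estimating seemingly unrelated regressions and tests for aggregation bias. \emph{J. Amer. Statist. Assoc.} \textbf{57}, 348--368.

\end{thebibliography}

\end{document}
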